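# REALIZING AN ORDER PATTERN BY THE NON-COMPLEMENTARY PATHS OF A QUADRATIC PROGRAM IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashim's extension of the Dantzig-Wolfe method releases one constraint and moves through tableaux that are complementary except in that constraint. A general QP problem can have many paths of such tableaux, with different Morse indices, and their objective values overtake one another as the released slack grows. We ask which finite patterns of overtaking occur in bounded non-degenerate problems. No algorithm decides this, even for paths that are monotone in the slack and have index at most three. This remains true for box constraints and Hessians with at most seven negative eigenvalues. For monotone patterns with only one path of local minima we give a finite necessary and sufficient condition. We also show that each decrease of a multiplier in Hashim's method lowers the index by exactly one.

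## 1. Introduction

We consider the problem

$$\text{Minimize } f(\mathbf x)=\tfrac12\mathbf x^TG\mathbf x+\mathbf g^T\mathbf x\quad\text{subject to}\quad A^T\mathbf x\ge\mathbf b, \tag{1.1}$$

with $n$ variables, $m$ constraint normals $\mathbf a_i$ and a bounded feasible region. The symmetric matrix $G$ may be indefinite. The slacks are denoted by $v_i$ and the multipliers by $\lambda_i$.

The method of Hashim[9] releases a constraint $q$ and passes through tableaux in which only the pair $(v_q,\lambda_q)$ fails to be complementary. His Theorem 3.1 describes the objective along them, and amounts to $df=\lambda_q\,dv_q$. While the other multipliers are non-negative, the points visited are Kuhn-Tucker (KT) points of the slices $v_q=t$.

A strictly convex problem has one path of such points. An indefinite problem can have many, and Hashim's method is unusual in that it can start on a path of saddle points. His formula concerns one path at a time. We ask how the paths are related: given their indices, through which sequences of orders can their objective values pass as $t$ increases?

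The local structure of such paths is well understood (see Kojima and Hirabayashi[14], and Jongen, Jonker and Twilt[12]). Inverse problems have been studied for convex parametric programs (see Hempel, Goulart and Lygeros[10]). Recent hardness results for general QP concern finding a KT point of a given problem (see Fearnley et al.[5] and Kontogiannis et al.[15]).

The closest work is in topology, where the graph of the critical values of a family of smooth functions is known as a Cerf diagram[3]. Chekanov and Pushkar'[4] showed that such diagrams carry a combinatorial structure called a normal ruling, which comes from the pairing of Barannikov[1]. Conversely, Fuchs and Rutherford[7] constructed a family of functions from a graded normal ruling of the front of a Legendrian knot. Their functions are unbounded below, and the indices are prescribed only up to a common shift.

This suggests that our question should have a finite combinatorial answer. We show that it does when there is only one path of local minima, and that in general it is undecidable. The reason is that separate basins can hold a basis of a lattice fixed, so that the order of the values can test integer equations. We know of no earlier result of this kind. The description of crossings by flags is familiar from [1] and from Shende, Treumann and Zaslow[18]. The encoding of equations by minors follows an idea of von Staudt (see Sturmfels[19]).

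Section 2 gives the definitions and the tools. Section 3 determines how the index behaves in Hashim's method, converts smooth families into QP problems, and settles the case of one minimum. Section 4 proves undecidability.

## 2. Preliminaries

Fix $q$, and let $P_t$ be the part of the feasible region where $v_q=t$. The KT points of $f$ on $P_t$ are given by

$$G\mathbf x-A\lambda+\mathbf g=\mathbf 0,\quad \mathbf v=A^T\mathbf x-\mathbf b\ge\mathbf 0,\quad v_q=t,\quad \lambda_i\ge0,\ \ \lambda_iv_i=0\ \ (i\ne q). \tag{2.1}$$

Call $t$ *regular* if two conditions hold. First, at every point of $P_t$, the vector $\mathbf a_q$ and the other active normals are independent. Second, at every KT point the other active multipliers are positive, and $G$ is non-singular on the subspace orthogonal to all these normals. The number of negative eigenvalues on that subspace is the *index* of the point.

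A *pattern* is a non-empty finite set of symbols, each with an index, together with a sequence $\pi_0,\dots,\pi_s$ of linear orders of the symbols. Consecutive orders differ by the exchange of two neighbours, called a *crossing*. The problem (1.1) *realizes* the pattern if the following hold.

- For $0\le t\le1$ the KT points of $P_t$ form disjoint continuous paths $\mathbf x_j(t)$, one for each symbol.
- All but finitely many $t$ are regular, and at regular $t$ each path has its prescribed index.
- There are regular times $0<t_1<\dots<t_s<1$ such that, on the successive intervals left by removing them, the values $f(\mathbf x_j(t))$ are distinct and have the orders $\pi_0,\dots,\pi_s$. At $t_i$ only the two crossing values coincide.

These conditions are our non-degeneracy assumptions. Orders are listed from the lowest value upwards.

Write $X(t,a)=\{\mathbf x\in P_t: f(\mathbf x)\le a\}$, omitting $t$ when it is understood. We use three facts about these sets.

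**(P1)** Let $t$ be regular. As $a$ increases, the homotopy type of $X(t,a)$ changes only at KT values. There one $k$-cell is attached for each KT point of index $k$. The cell is represented by a small flat disc through the point, lying in its face, on which $G$ is negative definite (see [13, Chapter 3]).

**(P2)** Let $a(t)$ be continuous on an interval and never a KT value. Then the homology groups of $X(t,a(t))$, for regular $t$, are identified with one another. The identifications commute with inclusions, and a continuously moving cycle keeps its class. In particular, each connected component keeps the same KT paths.

To see this, note that $P_t$ is continuous in the Hausdorff metric. For $t'$ close to $t$, the nearest-point map sends $X(t,a)$ into $X(t',a+\delta)$, with $\delta$ small. Going there and back is homotopic to an inclusion along line segments. By (P1) these inclusions are homotopy equivalences, so the maps induce isomorphisms. The other assertions follow from the same straight-line homotopies.

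**(P3)** Let two paths cross at the value $c$. By (P1) their discs $D,D'$ give a basis of $H_*(X(c+\epsilon),X(c-\epsilon))$ for small $\epsilon$. For nearby $t$ we translate each disc along its path. It stays feasible, and $f$ is largest at its centre. Hence $D$ lies below a level separating the two values on one side of the crossing, and $D'$ does so on the other side.

For the constructions, let $K\ge2$ bound the indices and put $d=2K+1$. We use Morse functions $F$ on the closed unit ball of $\mathbb R^d$ that are constant, maximal and without critical points on its boundary. Each has a gradient-like field $\xi$ in the sense of Milnor[17]. The trajectories at a critical point cut the level sets just below and above it in its *descending* and *ascending* spheres.

**(S1)** If two critical points with adjacent values are not joined by a trajectory, their values can be exchanged. The field $\xi$ stays gradient-like, and $F$ is unchanged near the boundary and changes by constants near the critical points [17, Theorem 4.1]. The segment between the two functions gives exactly one transverse crossing. By repeating this we can reach every *admissible* order, that is, every order compatible with the trajectories.

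**(S2)** Any ambient isotopy of a regular level set can be inserted into the flow by changing $\xi$ in a thin layer, with $F$ fixed [17, Lemma 4.7].

**(S3)** A sublevel set is obtained from its boundary by attaching cells of dimension at least $K+1$, so the pair is $K$-connected. The boundary has dimension $2K$, so homotopic embeddings in it of a sphere of dimension at most $K-1$ are isotopic (Whitney[21]). By isotopy extension [11, Chapter 8] and (S2), a descending sphere can therefore be replaced by any embedded sphere in its level set that is homotopic to it in the sublevel set.

A *smooth realization* of a pattern is a smooth path of such functions with fixed critical points of the prescribed indices. It is constant in $t$ near the boundary, and its critical values follow the pattern with transverse crossings.

## 3. The Paths

We first show what the index means for Hashim's method. At a complementary tableau with active set $I$, the method chooses $q\in I$ with $\lambda_q<0$ and increases $v_q$. This is step $0$. If step $r-1$ is blocked by a slack $v_{p_r}$, that slack is held at zero and $\lambda_{p_r}$ is changed in step $r$.

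Let $\alpha$ and $\beta$ be the rates of $v_q$ and $\lambda_q$ with respect to $\lambda_{p_r}$. The multiplier is increased if the first non-zero entry of $(\alpha,\beta)$ is positive, and decreased if it is negative. Complementarity returns when $\lambda_q$ rises to zero. The index of a complementary tableau is that of $G$ on the subspace orthogonal to its active normals.

**Theorem 3.1.** *Let the method start at a complementary tableau with a non-singular basis matrix. Then $\alpha$ and $\beta$ never vanish together. The index of the next complementary tableau is the old index minus the number of steps in which the multiplier $\lambda_{p_r}$ was decreased.*

**Proof:** Let $\mathbf d_r$, $\alpha_r$, $\beta_r$ be the rates of $\mathbf x$, $v_q$, $\lambda_q$ in the direction actually taken in step $r$. Then $\beta_r+c\alpha_r>0$ for large $c$. Put $G_c=G+c\,\mathbf a_q\mathbf a_q^T$. Let $N_r$ be the subspace orthogonal to the normals in $(I\setminus\{q\})\cup\{p_1,\dots,p_r\}$.

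The space $N_0$ is the $G_c$-orthogonal sum of the old subspace and the line of $\mathbf d_0$. Also $\mathbf d_0^TG_c\mathbf d_0=\beta_0+c>0$. So $G_c$ is non-singular on $N_0$ and has the old index.

Suppose that $G_c$ is non-singular on $N_{r-1}$. Put $H=Z(Z^TG_cZ)^{-1}Z^T$, where the columns of $Z$ are a basis of $N_{r-1}$, and write $p=p_r$. The tableau equations give

$$\mathbf d_{r-1}=(\beta_{r-1}+c\alpha_{r-1})H\mathbf a_q. \tag{3.1}$$

Since $v_p$ blocks, $\mathbf a_p^TH\mathbf a_q<0$. A unit increase of $\lambda_p$ moves $\mathbf x$ by

$$\mathbf d=H\big((\beta+c\alpha)\mathbf a_q+\mathbf a_p\big).$$

If $\alpha=\beta=0$, then $\alpha=\mathbf a_q^T\mathbf d=\mathbf a_q^TH\mathbf a_p\ne0$, a contradiction. From $\mathbf a_p^T\mathbf d=0$ we get

$$\mathbf a_p^TH\mathbf a_p=-(\beta+c\alpha)\,\mathbf a_p^TH\mathbf a_q. \tag{3.2}$$

For large $c$ this is positive if the multiplier is increased and negative if it is decreased. Now $N_r$ is the $G_c$-orthogonal complement of $H\mathbf a_p$ in $N_{r-1}$, and (3.2) is the value of the form on $H\mathbf a_p$. So $G_c$ is non-singular on $N_r$, and it loses one negative eigenvalue exactly when the multiplier is decreased.

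In the last step $\beta_r>0$ and $\alpha_r\ge0$. By (3.1) for that step, the determinants of $G_{c'}$ and $G_c$ on $N_r$ have the ratio $(\beta_r+c'\alpha_r)/(\beta_r+c\alpha_r)$. This is positive for $0\le c'\le c$, so $G$ and $G_c$ have the same index on $N_r$. ∎

Thus a whole run has at most as many decreasing steps as its initial index, and a run from a vertex has none. The case of index zero is the known principle of inertia control (see Fletcher[6], and Gill and Wong[8]).

We now turn to several paths at once.

**Theorem 3.2.** *A pattern with a smooth realization in dimension $d$ is realized by a problem (1.1) with box constraints and rational data, in which $G$ has at most $d$ negative eigenvalues and $\lambda_q<0$ on every path.*

**Proof:** Extend the family $F(t,\mathbf y)$ to the cube $Y=[-2,2]^d$ so that $\mathbf y^T\nabla_yF>0$ for $|\mathbf y|\ge1$. This inequality excludes KT points on the boundary of $Y$, and it survives the approximations below.

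Approximate $F$ in the $C^2$ norm on $[0,1]\times Y$ by a polynomial. The critical paths, their indices and their transverse crossings persist. Powers of rational linear forms span the polynomials, so this polynomial can be written as $\sum_k\phi_k(\ell_k(t,\mathbf y))$, with $\ell_k$ non-zero rational linear forms and $\phi_k$ univariate.

Replace each $\phi_k$ by a $C^1$ quadratic spline $\psi_k$, as follows. Mark the finitely many values that $\ell_k$ takes at critical points at crossing times. Within $\delta$ of a marked value use the second-order Taylor polynomial. Elsewhere use two-piece quadratic Hermite interpolation on intervals of length between $\delta$ and $2\delta$. Then $\psi_k-\phi_k$ and its first two derivatives are $O(\delta)$, the second away from the knots.

Put $\tilde F=\sum_k\psi_k(\ell_k)$. The error in the gradient is small and has a small Lipschitz constant. By the contraction principle, $\tilde F$ has exactly one critical path near each old one, and it has no others. Off the knot hyperplanes the indices are unchanged. The derivative of a critical value is $\partial_t\tilde F$, so the pattern is also unchanged. By our choice of marks, no critical point lies on a knot hyperplane at a crossing time.

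All this survives a small change that makes the knots and coefficients rational. It also survives the addition of a small generic rational linear function of $\mathbf y$. After that addition the paths meet the knot hyperplanes only finitely often, because $\nabla_y\tilde F$ is a piecewise affine map from each $d$-dimensional hyperplane to $\mathbb R^d$.

Write $u_+=\max(u,0)$. Using $-u_+^2=(-u)_+^2-u^2$ we have

$$\tilde F=Q(t,\mathbf y)+\sum_ic_i\,(L_i(t,\mathbf y))_+^2,$$

with $Q$ quadratic, $L_i$ affine and $c_i>0$. Define

$$f(t,\mathbf y,\mathbf s)=Q+\sum_ic_i(L_i+s_i)^2+\omega t^2-\omega't \tag{3.3}$$

on the box $0\le t\le2$, $\mathbf y\in Y$, $0\le s_i\le R$, where $R>\max|L_i|$. The constraint $q$ is $t\ge0$.

The KT conditions in $s_i$ give $s_i=(-L_i)_+$, and then $\nabla_yf=\nabla_y\tilde F$. So the KT points of the slices correspond to the critical points of $\tilde F$, and their values have the same order. If $L_i>0$, the bound $s_i\ge0$ has a positive multiplier. If $L_i<0$, the variable $s_i$ is free and contributes one positive square. Hence regularity and the indices are as required.

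For large $\omega$ the Hessian is positive definite on the subspace $\mathbf y=\mathbf 0$, which has codimension $d$. Finally, a large $\omega'$ makes $\lambda_q=\partial_tf$ negative. ∎

Consider a pattern with exactly one symbol of index zero. A *ruling* gives, for each order, a division of the other symbols into pairs. Each pair consists of a symbol of some index $k$ and a higher placed symbol of index $k+1$.

At a crossing, the pairing must either stay the same or undergo a *switch*. In a switch the two crossing symbols have equal index and exchange partners. The two pairs concerned, regarded as intervals of the order, must then be nested or disjoint. This is the normal ruling of [4], adapted to patterns.

**Theorem 3.3.** *A pattern with exactly one symbol of index zero is realizable if and only if that symbol is always lowest and the pattern has a ruling. Realizability of such patterns is therefore in NP.*

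**Proof:** *Necessity* follows the argument of [1] and [4]. The lowest KT point is a global minimum of its slice, so it has index zero. Take homology over $\mathbb Q$. By [1], the filtered chain complex given by (P1) has a triangular change of basis after which the boundary map sends the upper member of each of certain disjoint pairs to the lower member, and all other generators to zero. The pairing is determined by the ranks of the maps between the homology groups of the sublevel sets. Since $P_t$ is contractible, only the minimum is unpaired.

By (P2) the pairing is constant between crossings. By (P3) two crossing paths are not paired with each other. Applying (P2) to all levels except those between the two, we see that they either keep their partners or exchange them. In the second case they have the same index $k$.

Suppose that they exchange partners while the pairs are interlaced. Put $U=H_k(X(c+\epsilon),X(c-\epsilon))$, and let $U_1$ be the line spanned by the disc of the lower crossing path. In the normal form, $U_1$ is the kernel of one of the following maps.

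- If both paths are lower members, it is $U\to H_k(X(a),X(c-\epsilon))$, with $a$ between the values of their partners.
- If both are upper members, it is $U\to H_{k-1}(X(c-\epsilon),X(a))$, with $a$ between the values of their partners.
- If there is one of each kind, it is $U\to H_{k-1}(X(c-\epsilon))$.

By (P2) the map is the same on both sides of the crossing. By (P3) the line $U_1$ is different on the two sides. This contradiction shows that the pairings form a ruling.

*Sufficiency.* A pattern with one symbol is trivially realizable, so let $K\ge2$. Call $\xi$ *split* if the only trajectories between critical points of positive index are one transverse trajectory within each current pair. Attach cancelling pairs of handles to disjoint parts of the boundary of a $0$-handle. This gives a ball with a split field, and (S1) gives the order $\pi_0$. A crossing that is not a switch is performed by (S1). By Theorem 3.2, it remains to perform a switch and make the field split again.

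Let $p_1,\dots,p_4$ be the four points concerned, in increasing order. Choose an auxiliary function $F^*$ for $\xi$ in which they come directly after the minimum. We shall change $\xi$ by (S2) in level sets of $F^*$, each time moving a disc or sphere of dimension at most $K-1$.

These changes cause no crossings. The descending manifolds of the remaining pairs meet each level set in a compact set of dimension at most $K-1$. By general position our isotopies can be supported away from that set. These manifolds are then unchanged, so the current order is admissible along the segment from the old field to the new one. Each field on the segment has a function with that order, which also serves for nearby fields. Two such functions for the same field are joined by a segment with no crossing.

Suppose that adjacent points of indices $k$ and $k+1$ are joined by a single transverse trajectory. Their descending manifolds cut the level just below them in a smooth $k$-disc, bounded by the descending sphere of the lower point. Indeed, the upper sphere flows down except at one point. In polar coordinates of the Morse chart the flow takes $(\rho\theta,\theta')$ to $(\theta,\rho\theta')$, which opens that point into the boundary sphere. Dually, their ascending manifolds cut the level just above them in a disc of codimension $k$. We call these the *lower* and *upper* discs of the pair. Two embeddings of a disc of positive codimension in a connected manifold are isotopic [11, Chapter 8], and our level sets are connected by (S3).

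We prepare the crossing in one of two ways.

- Suppose that the pairs are nested and $p_1,p_2$ cross. Move the lower disc of $(p_2,p_3)$ so that it meets the ascending sphere of $p_1$ just once, transversely and in its interior. Now $p_3$ has one trajectory to $p_1$, and $p_2$ has none.
- Otherwise $p_j,p_{j+1}$ cross and $(p_{j-1},p_j)$ is a pair, with $j=3$ in the nested case and $j=2$ in the disjoint case. Let $\Delta$ be the upper disc of that pair. Join the descending sphere of $p_{j+1}$, by a tube missing $\Delta$, to a small sphere linking $\partial\Delta$. This replacement is allowed by (S3). Now $p_{j+1}$ has one transverse trajectory to $p_{j-1}$ and none to $p_j$.

Perform the crossing by (S1), both in the actual function and in $F^*$, and renumber the four points in increasing order.

In the nested case $(p_2,p_3)$ is now a cancelling pair. Move its lower disc off the ascending sphere of $p_1$, and put $p=p_1$. In the disjoint case $(p_1,p_2)$ is a cancelling pair, so the sublevel set just above it is a ball. Use (S3) to move the descending sphere of $p_3$ off its upper disc, and put $p=p_3$.

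Let $l$ be the index of $p$. The sublevel set of $F^*$ just below $p_4$ has the homotopy type of $S^l$, and the one just above $p_4$ is still a ball. So the descending sphere of $p_4$ has degree $\pm1$. By (S3) we may replace it by any sphere that has one transverse trajectory to $p$ and otherwise descends to the minimum.

Such a sphere exists. Take a small $l$-disc transverse to the ascending sphere of $p$. Flow its boundary down to the level below $p$, which is a $2K$-sphere, and fill it there by a disc missing the descending sphere of $p$. In the disjoint case, do so within the contractible complement of the upper disc of $(p_1,p_2)$. Flow the filling back up. General position makes the resulting sphere embedded and, in the nested case, disjoint from the lower disc of $(p_2,p_3)$. After this replacement the field is split for the new pairing. ∎

## 4. The Reduction

**Theorem 4.1.** *No algorithm decides whether a given pattern, with all indices at most three, is realized by a problem (1.1). This remains true if the problem is required to have box constraints, rational data and at most seven negative eigenvalues. Moreover, no computable function of the size of a realizable pattern bounds the least value of $n+m$ in a realization.*

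The proof is given at the end of the section, after three auxiliary theorems.

A *matrix problem* consists of an integer $r\ge4$, a list of entries, and a list of minors of an unknown $r\times r$ matrix. A solution is a matrix $M\in GL_r(\mathbb Z)$ whose listed entries are $\pm1$ and whose listed minors vanish.

**Theorem 4.2.** *Solvability of matrix problems is undecidable.*

**Proof:** By the negative solution of Hilbert's tenth problem [16], it is undecidable whether a system of equations $z_az_b=z_c$ and $z_a+z_b=z_c$, with $z_0=1$, has an integer solution. These equations express the vanishing of

$$\det\begin{bmatrix}z_0&z_a\\z_b&z_c\end{bmatrix}\quad\text{and}\quad\det\begin{bmatrix}z_0&0&z_a\\0&z_0&z_b\\z_0&z_0&z_c\end{bmatrix}. \tag{4.1}$$

Take a matrix $M_0$ with a column $0$ and with a row $a$ for each $z_a$. Give each equation two or three further rows and columns of its own, whose intersection is its block.

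Require all entries of row $0$ and column $0$ to be $\pm1$. Changing signs of rows and columns affects none of our conditions, so we may assume that these entries are $1$. A vanishing $2\times2$ minor through row $0$ then equates two entries of a row. One through column $0$ equates two entries of a column.

Require row $a$ to be constant outside column $0$, and call that constant $z_a$. Following (4.1), require each block entry either to vanish or to equal the entry in its column of the appropriate row $a$. Finally, require each block to be singular. These conditions can be met exactly when the system is solvable.

Pad $M_0$ to a square matrix with unconstrained rows or columns, and impose the conditions on the upper left quarter of $M$. Nothing is lost, since $\begin{bmatrix}M_0&I\\I&0\end{bmatrix}$ is unimodular for every integer $M_0$. ∎

We now describe the patterns. Put $N=2r$. There is one symbol $o$ of index $0$, and there are $N$ *top* symbols of index $3$. For $1\le i\le N$ there are also symbols $\mu_i,\gamma_i,\eta_i$, of indices $0,2,1$ respectively.

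The consecutive symbols $\mu_i,\gamma_i$ form a block $B_i$. Every other symbol is a block by itself. All moves are exchanges of adjacent blocks, each written out as one, two or four crossings. A *home order* is

$$B_1,\dots,B_N,\ o,\ \eta_1,\dots,\eta_N,\ \text{the top symbols}.$$

Two operations lead from a home order to a home order.

- $C(j)$ crosses the $j$th and $(j+1)$th lowest top symbols.
- $T(S,h)$ is defined for $S\subseteq\{1,\dots,N\}$ and $0\le h<N$. It first raises the $\eta_i$ with $i\notin S$ to just below the $(h+1)$th top symbol. It then raises the $B_i$ with $i\notin S$ to just below those $\eta_i$. Finally it undoes these moves in reverse order.

Write $\mathbb Z^S$ for the vectors of $\mathbb Z^N$ supported on $S$. A *flag* is a sequence of lattices $W_j=\langle\mathbf u_1,\dots,\mathbf u_j\rangle$, $0\le j\le N$, where $\mathbf u_1,\dots,\mathbf u_N$ is a basis of $\mathbb Z^N$. Such a basis is *adapted* to the flag.

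**Theorem 4.3.** *Let (1.1) realize a sequence of these operations in which every $B_i$ is at some time the lowest block. Then a flag can be assigned to each home order so that the following hold, where primes refer to the flag after the operation.*

*(i) Under $C(j)$, we have $W_l'=W_l$ for $l\ne j$, and $W_j+W_j'=W_{j+1}$.*

*(ii) Under $T(S,h)$, we have $W_l'=W_l$ for $l\ge h$, and $W_h\subseteq\mathbb Z^S$.*

**Proof:** Homology is now taken over $\mathbb Z$. At a regular time between block exchanges, let $Z_i$ be the component containing $\mu_i$ of the sublevel set just above $\gamma_i$. We claim that its KT points are exactly $\mu_i$ and $\gamma_i$. This is clear when $B_i$ is lowest. By (P2) it is unaffected by exchanges that do not involve $B_i$.

Consider an exchange involving $B_i$, and a level just above both blocks. By (P2) the component of $\mu_i$ at this level keeps the same KT points throughout. At the end of the exchange where $B_i$ is the upper block, $\mu_i$ creates a new component and only the $2$-cell of $\gamma_i$ is attached afterwards. A $2$-cell cannot join two components. So this component never contains a KT point other than $\mu_i$ and $\gamma_i$.

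If it contains $\gamma_i$, then so does $Z_i$ at both ends of the exchange, because the component of $\gamma_i$ at any level contains a local minimum. Conversely, if $Z_i$ contains $\gamma_i$ at either end, so does the larger component. The claim therefore passes across every exchange, in both directions of time.

By (P1), $Z_i$ has the homotopy type of $S^2$, and its inclusion in the larger component just used is a homotopy equivalence. Choose a generator $\zeta_i$ of $H_2(Z_i)$ and carry it through all the exchanges by (P2).

Now raise the level at a fixed time between exchanges. By (P1), passing a point of index $0$ or $1$ does not change $H_2$. Passing $\gamma_i$ adds a free summand generated by $\zeta_i$. Passing a top point imposes one relation.

In a home order, let $W_j$ be the kernel of

$$\mathbb Z^N\longrightarrow H_2(X(a)),\qquad \mathbf e_i\mapsto\zeta_i, \tag{4.2}$$

where $a$ lies above all the non-top points and above exactly $j$ top points. Each $W_j/W_{j-1}$ is cyclic and $W_0=0$. Also $W_N=\mathbb Z^N$, since the slice is contractible. Any $N$ generators of $\mathbb Z^N$ form a basis, so this is a flag.

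Under $C(j)$ all the levels except the $j$th can be continued by (P2). Hence the other $W_l$ are unchanged. By (P3) the boundaries of the two crossing discs generate $W_{j+1}/W_{j-1}$. One lies in $W_j/W_{j-1}$ and the other in $W_j'/W_{j-1}$. This proves (i).

Under $T(S,h)$ the levels with $l\ge h$ can be kept above all the moving blocks. Their kernels (4.2) are therefore constant. At the midpoint of the operation, the first $h$ top points are passed when only the $\zeta_i$ with $i\in S$ are present. The other $\zeta_i$ are added afterwards as free summands. Hence $W_h\subseteq\mathbb Z^S$. ∎

For the converse we take $K=3$ and $d=7$, and build a ball from handles. Take a $0$-handle $o$. For each $i$, attach a $2$-handle $\gamma_i$ to a separate $0$-handle $\mu_i$ so as to obtain $S^2\times D^5$. Join $\mu_i$ to $o$ by a $1$-handle $\eta_i$ that avoids $\gamma_i$. Call the result $X$, and its boundary $V$.

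The set $X$ is simply connected, and its $N$ spheres identify $H_2(X)$ with $\mathbb Z^N$. The only trajectories between its critical points descend from $\gamma_i$ to $\mu_i$, and from $\eta_i$ to $\mu_i$ and $o$.

Finally, attach $N$ handles of index $3$ that cancel the $2$-handles. This gives a ball with a Morse function in a home order. Its flag, defined by (4.2), has the unit vectors as an adapted basis, in any order we choose. All later functions in a home order will agree with this one on $X$.

**Theorem 4.4.** *Let $F$ be such a function, and let $\mathbf u_1,\dots,\mathbf u_N$ be any basis adapted to its flag.*

*(i) $C(j)$ has a smooth realization starting at $F$, after which the basis with $\mathbf u_j$ and $\mathbf u_{j+1}$ exchanged is adapted.*

*(ii) If $W_h\subseteq\mathbb Z^S$, then $T(S,h)$ has a smooth realization starting and ending at $F$.*

**Proof:** By (S3) and the Hurewicz theorem, $\pi_2(V)=\mathbb Z^N$. Represent the $\mathbf u_l$ by disjoint embedded spheres $\Sigma_l$ in the $6$-manifold $V$.

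We first arrange, by induction on $l$, that the descending sphere of the $l$th top point flows down onto $\Sigma_l$. Since $\Sigma_l$ misses the earlier spheres, it flows up to the level just below that point. The sublevel set there is simply connected, with $\pi_2=\mathbb Z^N/W_{l-1}$. Both $\Sigma_l$ and the descending sphere generate $W_l/W_{l-1}$. They are thus homotopic up to orientation, and (S3) applies.

No trajectory now joins two top points. So (S1) performs $C(j)$, and the same discs are attached in the exchanged order. This proves (i).

For (ii), let $O_S\subseteq V$ consist of the points whose trajectories descend to $o$, or to $\mu_i$, $\gamma_i$ or $\eta_i$ with $i\in S$. We claim that $O_S$ is open and contains a sphere in every class of $\mathbb Z^S$.

By (S1), take an auxiliary function on $X$, with the same field, in which the points just named come first. Let $V'$ be a level separating them from the others. Then $O_S$ is the open set of points that flow down to $V'$. By (S3), $\pi_2(V')=\mathbb Z^S$. The descending manifolds of the other critical points of $X$ meet $V'$ in finitely many points, one for each $\eta_i$ with $i\notin S$. A sphere in $V'$ can avoid these points, and it then flows up into $O_S$. This proves the claim.

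Choose $\Sigma_1,\dots,\Sigma_h$ in $O_S$ and arrange the field as before. No two points that cross in the first half of $T(S,h)$ are then joined by a trajectory. So (S1) performs the first half, and retracing the same path of functions performs the second. ∎

Two combinations of the operations $C(j)$ will be needed.

The *exchange* $E(h,l)$ moves the top symbol in place $h+i$ down to place $i$, for $i=1,\dots,l-h$ in turn. Repeated use of Theorem 4.3(i) along the $i$th descent gives $W_i'+W_{h+i-1}=W_{h+i}$, where primes refer to the final flag. Adding these relations and comparing ranks, we find that in every realization

$$W_h\oplus W'_{l-h}=W_l. \tag{4.3}$$

The *reset* reverses the order of the lowest $r$ top symbols $2\kappa r^2$ times, using only crossings among them. Here $\kappa$ is an absolute integer constant such that every matrix in $SL_r(\mathbb Z)$, $r\ge3$, is a product of at most $\kappa r^2$ elementary matrices. Its existence is the theorem of Carter and Keller[2].

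A reset always preserves $W_r$. In a smooth realization it can produce any basis of $W_r$ as the first $r$ adapted vectors. Indeed, before each reversal we may change these vectors by any unimodular upper triangular matrix. By Theorem 4.4(i), two reversals then apply an arbitrary upper triangular factor followed by an arbitrary lower triangular one. So $\kappa r^2$ such rounds give every matrix of $GL_r(\mathbb Z)$.

Put $\mathcal L=\{1,\dots,r\}$ and $\mathcal R=\{r+1,\dots,2r\}$. The pattern of a matrix problem is the following sequence.

(a) For $i=1,\dots,N$, perform $T(\{i\},0)$.

(b) Perform $T(\mathcal R,r)$ and then $E(r,2r)$.

(c) For each listed minor, with rows $I$ and columns $J$, perform a reset and then $T\big(J\cup(\mathcal R\setminus(r+I)),1\big)$.

(d) For each listed entry $(i,j)$, perform a reset, then $T(\{j\}\cup\mathcal R,1)$, then $E(1,r)$, and then $T\big((\mathcal L\cup\mathcal R)\setminus\{r+i\},r-1\big)$.

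(e) Perform $E(r,2r)$ and then $T(\mathcal L,r)$.

**Proof of Theorem 4.1:** Suppose that some problem (1.1) realizes this pattern. During (a) each $B_i$ is at some time lowest, so Theorem 4.3 applies.

In (b), the lattice $W_r$ is a direct summand of rank $r$ contained in $\mathbb Z^{\mathcal R}$, and so equals $\mathbb Z^{\mathcal R}$. By (4.3) the lattice $W_r$ after (b) is a complement of $\mathbb Z^{\mathcal R}$. It therefore has the form

$$W=\{(\mathbf z,M\mathbf z):\mathbf z\in\mathbb Z^r\}$$

for an integer matrix $M$. Steps (c) and (d) leave this lattice unchanged. Step (e) shows in the same way that $W$ is a complement of $\mathbb Z^{\mathcal L}$. Hence $M\in GL_r(\mathbb Z)$.

In (c), a generator of $W_1$ gives a non-zero $\mathbf z$, supported on $J$, with $(M\mathbf z)_I=\mathbf 0$. So the listed minor vanishes.

In (d), the first test shows that $W_1$ is generated by $(\mathbf e_j,M\mathbf e_j)$. By (4.3) and the second test, it has a complement in $W$ on which coordinate $r+i$ vanishes. That coordinate therefore maps $W$ onto $M_{ij}\mathbb Z$. It also maps $W$ onto $\mathbb Z$, because $M$ is unimodular. So $M_{ij}=\pm1$, and $M$ solves the matrix problem.

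Conversely, let $M$ be a solution, and define $W$ as above. We construct a smooth realization by Theorem 4.4. Start with a flag for which $W_r=\mathbb Z^{\mathcal R}$. Step (a) imposes no condition. For (b), complete the first $r$ adapted vectors by a basis of $W$. We can do so without changing the flag, by replacing each $(\mathbf e_j,\mathbf 0)$ with $(\mathbf e_j,M\mathbf e_j)$. After (b) we have $W_r=W$.

For (c), choose a primitive $\mathbf z$, supported on $J$, with $(M\mathbf z)_I=\mathbf 0$. Use the reset to make $(\mathbf z,M\mathbf z)$ the first adapted vector.

For (d), use the reset to obtain $(\mathbf e_j,M\mathbf e_j)$ followed by a basis of the kernel of coordinate $r+i$ in $W$. These vectors form a basis of $W$ because $M_{ij}=\pm1$, and both tests can then be performed.

Throughout (c) and (d) the last $r$ adapted vectors have stayed fixed. Since $W\oplus\mathbb Z^{\mathcal L}=\mathbb Z^N$, we can move them into $\mathbb Z^{\mathcal L}$ by adding vectors of $W$, again without changing the flag. Step (e) can then be performed.

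Theorem 3.2 converts this smooth realization into a box-constrained problem with rational data and at most seven negative eigenvalues. Thus the pattern is realizable, with or without these restrictions, exactly when the matrix problem is solvable. The pattern is computable from the matrix problem, so Theorem 4.2 gives the first two assertions.

For fixed $n$ and $m$, realizability of a given pattern is a first-order statement over the reals: the KT points are defined by (2.1), and the paths are identified by the order of their values and by continuity at the crossings. It is therefore decidable (Tarski[20]). A computable bound on $n+m$ would make realizability decidable, so no such bound exists. ∎

The reduction uses index three and an unbounded number of local minima. It leaves open the cases of indices at most two, and of a fixed number of local minima greater than one.
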